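# A TWO-THIRDS LAW FOR DATA-TO-READOUT INTERFACES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A projected quantum kernel sees its input through the gates that cross from the encoder to the readout. Rank bounds count the directions these gates can reach, but ignore how much signal those directions can carry. We give sharp bounds that account for the signal, for $b$ controlled crossings with arbitrary local operations between them. At entrywise precision $\delta\in[2^{-b},1/8]$, the best kernel resolves $\Theta((2^b/\delta^2)^{2/3})$ bits of its input. Carrying an $n$-qubit feature map to the readout costs $3n/2+O(1)$ crossings in the worst case. This many suffice, with zero error, for every map on inputs of up to $2^{n/2}$ bits. They are necessary, even at constant fidelity, for an explicit map with polynomial-size circuits. If the encoder holds only $T$ copies of an unknown feature state, the cost at constant fidelity is $2n-\frac12\log\min\{T,2^n\}+O(1)$. We also determine the optimal fidelity up to absolute constants for every width, dimension, and number of copies.

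## 1 INTRODUCTION

Quantum kernel methods compare inputs through overlaps of their feature states (Havlíček et al., 2019). Projected kernels make this comparison on a subsystem (Huang et al., 2021). When that subsystem starts blank, everything the learner sees has passed through the gates joining it to the encoder.

Anonymous (2027) call these gates the *data-to-readout interface* and bound the dimension of the span of the readout states. For $b$ controlled crossings, their bound is $2^b$ when the crossings share fixed control sectors, and $(4^b+2)/3$ when arbitrary local gates intervene. They also observe that rank can greatly overstate what is measurable: in one experiment, $10^5$ shots per Gram entry reveal 3 of 256 directions. This leaves open whether a better circuit could use its directions fully. Counting directions allows an $n$-qubit feature map to pass through $n+1$ crossings, whereas moving its qubits takes $2n$ CNOTs. We therefore ask:

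*How many inputs can an interface keep apart at finite precision, and how wide must it be to carry a prescribed feature map?*

Theorem 1 answers the first question. The number of Gram-matrix rows that can be pairwise distinguished at precision $\delta$ is $\exp\Theta((2^b/\delta^2)^{2/3})$. At constant precision, this is the capacity of about $2b/3$ qubits.

Theorem 2 answers the second with the same exchange rate: $n$ feature qubits cost $3n/2+O(1)$ crossings. Below this width, the fidelity for an explicit feature map decays exponentially in the deficit. Theorem 3 shows how the saving over $2n$ depends on the encoder's knowledge. Each quadrupling of the number of copies of the feature state saves one crossing, until the cost reaches $3n/2$.

The three impossibility results share one idea. We cut the circuit partway through its crossings. Before the cut, the readout is confined to a small space. After the cut, each crossing can at most double it in the operator order. Balancing these constraints produces the exponent $2/3$.

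## 2 PRELIMINARIES

**Notation.** Logarithms are binary, and *dyadic* means a member of $\{1,2,4,\dots\}$. The letters $C,c$ denote positive absolute constants that may change between occurrences. We write $\|\cdot\|$, $\|\cdot\|_2$, and $\|\cdot\|_1$ for the operator, Hilbert–Schmidt, and trace norms. We abbreviate $|\psi\rangle\langle\psi|$ to $\psi$, and put $d=2^n$.

**Interfaces.** The encoder $A$ and readout $B$ have arbitrary finite dimensions, and $B$ starts in $|0\rangle$. An interface of *width* $b$ contains $b$ crossings
$$P_0\otimes I+P_1\otimes U,$$
where $P_0,P_1$ are complementary projectors and $U$ is unitary. These operators may differ between crossings. CNOTs in both directions have this form. Arbitrary local unitaries act before, between, and after the crossings.

The crossings and readout gates do not depend on the input $x$. The encoder's initial state and gates may depend on it. On a finite input set, those gates become fixed once the encoder stores $|x\rangle$, so this is the model of Anonymous (2027, Proposition 8). We allow a final fixed channel on $B$ and call its output $\rho(x)$. By dilation, the model includes fixed local noise on either side. The kernel is $K(x,x')=\operatorname{Tr}[\rho(x)\rho(x')]$.

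**Related work.** The closest constructions come from superdense coding of quantum states (Harrow et al., 2004; Abeyesinghe et al., 2006). They approximately prepare a known $n$-qubit state using $e\approx n/2$ ebits and $q\approx n/2$ transmitted qubits, with a corresponding trade-off for mixed states. Compiling these resources gives $e+2q=3n/2+o(n)$ CNOTs. Our constructions for Theorems 1 and 2 follow this scheme and add a four-CNOT correction that makes it exact.

Abeyesinghe et al. also prove that their ebit and qubit counts are asymptotically optimal. This does not determine the crossing cost, because one crossing can communicate and entangle simultaneously. Indeed, Harrow (2004) achieves one remote qubit per CNOT for products of small blocks, or with catalytic entanglement. Communication and rank arguments give lower bounds of about $n$. Ours is $3n/2-O(1)$ for arbitrary interleaving.

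Bennett et al. (2005) and Kundu and Lalonde (2026) study remote preparation using ebits and classical bits. Grosshans et al. (2024) find the optimal success probability of correction-free teleportation from several copies. Our use of copies adapts port-based teleportation (Ishizaka and Hiroshima, 2008; Beigi and König, 2011). Large packings of states are familiar from fingerprinting and identification (Buhrman et al., 2001; Winter, 2004).

## 3 THE TWO-THIRDS LAW

### 3.1 Resolving Capacity at Finite Precision

Call $x,x'$ *$\delta$-resolved* if $|K(x,z)-K(x',z)|\ge\delta$ for some input $z$. The *resolving capacity* $H_b(\delta)$ is the logarithm of the largest number of pairwise $\delta$-resolved inputs, over all encoders and interfaces of width at most $b$.

**Theorem 1** (Resolving capacity)**.** *Uniformly for $2^{-b}\le\delta\le1/8$,*
$$H_b(\delta)=\Theta\big((2^b/\delta^2)^{2/3}\big).$$

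A Gram entry estimated from $S$ SWAP shots has standard error at most $S^{-1/2}$. At that precision the capacity is $\Theta((2^bS)^{2/3})$, so an extra crossing is worth a doubling of the shots. The capacity reaches the order $4^b$ of the rank bound only when $S$ is of order $4^b$.

For comparison, the state of $B$ lies in a fixed space of dimension $2^b$. Known entropy estimates for that state space give $H_b(\delta)=O(2^b/\delta)$ (Hinrichs et al., 2017). Theorem 1 improves this by a factor of $(2^b\delta)^{1/3}$.

Mixing the control sectors is essential. Without it, $\rho(x)$ is a mixture of $2^b$ fixed states. Sampling $\lceil9/\delta^2\rceil$ of them gives an average within Hilbert–Schmidt distance $\delta/3$ with positive probability, so only $O(b/\delta^2)$ bits are resolved. At constant precision, local gates between the crossings therefore give an exponential gain, although the two rank bounds differ only quadratically.

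**Corollary 1** (Emulating the fidelity kernel)**.** *Suppose the inputs are all pure $n$-qubit states and $K(\psi,\psi')$ is always within $1/4$ of $|\langle\psi|\psi'\rangle|^2$. Then $b\ge3n/2-O(1)$, whatever the size of the readout.*

### 3.2 Crossing Cost of a Feature Map

We next require the feature states themselves to reach the readout. For the lower bound, let $x\in\{0,1\}^{2n^2}$ list the coefficients of a polynomial $f_x$ of degree less than $2n$ over $\mathbb F_d$. With $\operatorname{tr}$ the field trace to $\mathbb F_2$, define
$$|\psi_x\rangle=d^{-1/2}\sum_{z\in\mathbb F_d}(-1)^{\operatorname{tr}f_x(z)}|z\rangle. \tag{1}$$
Hadamard gates and reversible field arithmetic prepare this state in polynomial size.

**Theorem 2** (Three crossings for two qubits)**.**

*(a) For every map $x\mapsto\varrho_x$ from inputs of at most $2^{n/2}$ bits to pure or mixed $n$-qubit states, some interface with $3n/2+O(1)$ CNOT crossings has $\rho(x)=\varrho_x$ for all $x$.*

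*(b) For the map (1) and uniform $x$, every width-$b$ interface satisfies*
$$\mathbb E_x\langle\psi_x|\rho(x)|\psi_x\rangle\le C\,2^{2b/3-n}.$$

Operator Schmidt rank cannot detect this obstruction. Let $\gamma_z=Z\otimes\cdots\otimes Z\otimes X_z$ be the $d$ anticommuting Jordan–Wigner operators. Since $\psi_x$ is real, $\sum_x|x\rangle\langle x|\otimes\sum_z\langle z|\psi_x\rangle\gamma_z$ is unitary. It delivers (1) up to a fixed isometry and has operator Schmidt rank at most $2^n$.

Since a crossing can create an ebit, part (b) also gives $b+e\ge3n/2-O(1)$ at constant fidelity when $e$ ebits are supplied in advance. Reaching the rate of Harrow (2004) on general states thus requires at least $n/2-o(n)$ catalytic ebits.

### 3.3 Trading Copies for Crossings

Theorem 2(a) uses the encoder's knowledge of $x$. Suppose instead that all gates are fixed and the encoder receives $T\ge1$ copies of a Haar-random $\psi\in\mathbb C^d$, together with blank ancillas. Let $F(b,d,T)$ be the supremum of $\mathbb E\langle\psi|\rho(\psi)|\psi\rangle$ over interfaces of width at most $b$.

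**Theorem 3** (Copy–crossing trade-off)**.** *With $\nu=\min\{T/d,1\}$, uniformly in all parameters,*
$$F(b,d,T)=\Theta\!\left(\frac{1+\min\{\nu2^b,\ (\nu4^b)^{1/3},\ d\}}{d}\right).$$
*For each fixed $f\in(0,1)$, the least width with $F(b,d,T)\ge f$ is*
$$2n-\tfrac12\log\min\{T,2^n\}+O_f(1).$$

Polynomially many copies save only $O(\log n)$ crossings. The full saving requires on the order of $2^n$ copies.

**Corollary 2** (General two-qubit crossings)**.** *For $b$ arbitrary two-qubit crossings, the asymptotic bounds of Theorems 1–3 hold with $2b$ in place of the width. In particular, the cost in Theorem 2 becomes $3n/4+O(1)$.*

## 4 CONCLUSION

At constant precision, a controlled crossing is worth two thirds of a readout qubit, both for separating inputs and for carrying a feature map. Finer precision raises the resolving capacity, and fewer copies raise the crossing cost, at the rates determined above.

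These results count crossings only. The constants are not optimized, and the local gates in our constructions need not be efficient. Two questions remain: whether efficient local gates can attain $3n/2$ for every efficient feature map, and whether zero error is possible at that width without any bound on the input length.

## REFERENCES

A. Abeyesinghe, P. Hayden, G. Smith, and A. Winter. Optimal superdense coding of entangled states. *IEEE Trans. Inf. Theory*, 52(8), 2006.

Anonymous. Characterizing projected quantum kernel learning via data-to-readout interfaces. Submitted to ICLR, 2027.

S. Beigi and R. König. Simplified instantaneous non-local quantum computation with applications to position-based cryptography. *New J. Phys.*, 13:093036, 2011.

C. H. Bennett, P. Hayden, D. W. Leung, P. W. Shor, and A. Winter. Remote preparation of quantum states. *IEEE Trans. Inf. Theory*, 51(1), 2005.

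H. Buhrman, R. Cleve, J. Watrous, and R. de Wolf. Quantum fingerprinting. *Phys. Rev. Lett.*, 87:167902, 2001.

F. Grosshans et al. Multicopy quantum state teleportation with application to storage and retrieval of quantum programs. arXiv:2409.10393, 2024.

A. W. Harrow. Coherent communication of classical messages. *Phys. Rev. Lett.*, 92:097902, 2004.

A. W. Harrow, P. Hayden, and D. Leung. Superdense coding of quantum states. *Phys. Rev. Lett.*, 92:187901, 2004.

M. B. Hastings. Random unitaries give quantum expanders. *Phys. Rev. A*, 76:032315, 2007.

V. Havlíček et al. Supervised learning with quantum-enhanced feature spaces. *Nature*, 567:209–212, 2019.

A. Hinrichs, J. Prochno, and J. Vybíral. Entropy numbers of embeddings of Schatten classes. *J. Funct. Anal.*, 273(10), 2017.

H.-Y. Huang et al. Power of data in quantum machine learning. *Nat. Commun.*, 12:2631, 2021.

S. Ishizaka and T. Hiroshima. Asymptotic teleportation scheme as a universal programmable quantum processor. *Phys. Rev. Lett.*, 101:240501, 2008.

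A. Kay, D. Kaszlikowski, and R. Ramanathan. Optimal cloning and singlet monogamy. *Phys. Rev. Lett.*, 103:050501, 2009.

H. Kosaki. On the continuity of the map $\varphi\to|\varphi|$ from the predual of a W\*-algebra. *J. Funct. Anal.*, 59, 1984.

S. Kundu and O. Lalonde. Near-optimal entanglement-communication tradeoffs for remote state preparation. arXiv:2602.09428, 2026.

R. Latała. Some estimates of norms of random matrices. *Proc. Amer. Math. Soc.*, 133(5), 2005.

A. Pajor and N. Tomczak-Jaegermann. Subspaces of small codimension of finite-dimensional Banach spaces. *Proc. Amer. Math. Soc.*, 97(4), 1986.

R. T. Powers and E. Størmer. Free states of the canonical anticommutation relations. *Commun. Math. Phys.*, 16, 1970.

É. Ricard. Hölder estimates for the noncommutative Mazur maps. *Arch. Math.*, 104, 2015.

A. Winter. Quantum and classical message identification via quantum channels. arXiv:quant-ph/0401060, 2004.

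**Organization of the appendices.** Appendix A proves the common constraint and the exact construction. Appendices B, C, and D prove Theorems 1, 2, and 3, together with the corollaries.

## A INTERFACE LEMMAS

We use the standard inequality
$$\omega_{XY}\preceq(\dim X)\,I_X\otimes\omega_Y\qquad(\omega\succeq0). \tag{2}$$
We also use that the unit sphere of $\mathbb C^k$ has a $1/4$-net of size at most $81^k$. On such a net, $\max_u|\langle u|Y|u\rangle|\ge\|Y\|/2$ for Hermitian $Y$.

### A.1 Cutting the Interface

**Lemma 1** (Prefix domination)**.** *For every width-$b$ interface and dyadic $k\le2^b$, there are states $\sigma(x)$ on $\mathbb C^k$ and an input-independent channel $\Phi$ such that*
$$\rho(x)\preceq\frac{2^b}{k}\,\Phi(\sigma(x)).$$
*If all gates are fixed and $\mathcal N$ is the encoder-to-readout channel, then $(2^b/k)\Phi\circ\mathcal M-\mathcal N$ is completely positive for some channel $\mathcal M$ into $\mathbb C^k$.*

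*Proof.* Cut after $\log k$ crossings. Apply to $|0\rangle$ the readout gates before the cut, choosing either $I$ or $U$ at each crossing. The resulting $k$ vectors do not depend on $x$, and their span supports the state of $B$ at the cut. Enlarging $B$ if needed, identify a space containing this span with $\mathbb C^k$. This defines $\sigma(x)$ and $\mathcal M$.

Let $R$ be any idle reference system. Encoder gates leave the marginal $\omega$ on $BR$ unchanged. At a crossing, the projectors $P_0,P_1$ split it as $\omega=\omega_0+\omega_1$ with $\omega_i\succeq0$. As in Anonymous (2027, Eq. (107)), the new marginal is $\omega_0+U\omega_1U^\dagger$, and
$$\omega_0+U\omega_1U^\dagger\preceq2\cdot\tfrac12(\omega+U\omega U^\dagger).$$
Define $\Phi$ by running the remaining readout gates and the final channel, with each crossing replaced by this equal mixture. Channels preserve the operator order, so iteration proves both claims. □

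### A.2 Exact Transfer

Call a state $\varrho$ on $\mathbb C^k\otimes\mathbb C^m$ *balanced* if $\|k\operatorname{Tr}_2\varrho-I\|\le1/3000$. This condition is convex. The next lemma lets us produce such a marginal exactly. Its proof transfers a spectral gap to the trace norm by taking square roots, a standard use of the Mazur map (see Ricard, 2015).

**Lemma 2** (Expander correction)**.** *There is a dyadic $k_0$ such that for each $k\ge k_0$, some unitaries $U_1,U_2$ on $\mathbb C^k$ have the following property. Every traceless Hermitian $\Delta$ with $\|\Delta\|\le1/3000$ can be written as*
$$\Delta=\sum_{i=1}^2(U_iX_iU_i^\dagger-X_i),\qquad X_i=X_i^\dagger,\quad\|X_i\|\le\tfrac16. \tag{3}$$

*Proof.* Take Haar-random $U_1,U_2$ and average the conjugations by $U_1^{\pm1},U_2^{\pm1}$. Hastings (2007) shows that the norm of this map on traceless matrices, with the Hilbert–Schmidt inner product, tends in probability to $\sqrt3/2$. For large $k$, fix a pair for which it is at most $0.9$. Then for Hermitian $Z$,
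$$\sum_i\|U_i^\dagger ZU_i-Z\|_2^2\ge0.4\big(\|Z\|_2^2-(\operatorname{Tr}Z)^2/k\big). \tag{4}$$

Let $Y$ be Hermitian with $\|Y\|_1=1$, and suppose that its positive and negative parts each have rank at most $k/2$. Changing its sign if necessary, assume $\operatorname{Tr}Y_+\ge1/2$. For $Z=Y_+^{1/2}$, Cauchy–Schwarz gives $(\operatorname{Tr}Z)^2\le(k/2)\|Z\|_2^2$, so the right side of (4) is at least $0.1$. Choose $i$ whose term is at least $0.05$, and put $Y'=U_i^\dagger YU_i$ and $t=\|Y'-Y\|_1$.

We apply two known inequalities. For $V,W\succeq0$, $\|V^{1/2}-W^{1/2}\|_2^2\le\|V-W\|_1$ (Powers and Størmer, 1970). For all $V,W$, $\||V|-|W|\|_1^2\le2\|V+W\|_1\|V-W\|_1$ (Kosaki, 1984). Since $Y_+=(Y+|Y|)/2$, they give
$$0.05\le\|Y'_+-Y_+\|_1\le t/2+\sqrt t.$$
Hence $t\ge1/500$. By homogeneity, every Hermitian $Y$ with median eigenvalue $\lambda$ satisfies
$$\frac16\sum_i\|U_i^\dagger YU_i-Y\|_1\ge\frac{\|Y-\lambda I\|_1}{3000}\ge\operatorname{Tr}[Y\Delta].$$
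The left side is the support function of the compact convex set of sums in (3). That set therefore contains $\Delta$. □

**Lemma 3** (Exact transfer)**.** *For dyadic $k\ge k_0$ and dyadic $m$, one fixed sequence of readout gates and $\log(km^2)+4$ CNOT crossings prepares any balanced state $\varrho$ exactly, given suitable encoder gates.*

*Proof.* Apply Lemma 2 to $\Delta=k\operatorname{Tr}_2\varrho-I$. Put $U_0=I$, $X_0=-X_1-X_2$, and $\sigma_i=(I/3+X_i)/k$ for $i=0,1,2$. Then
$$\sigma_i\succeq0,\qquad\sum_i\sigma_i=I/k,\qquad\sum_iU_i\sigma_iU_i^\dagger=\operatorname{Tr}_2\varrho.$$

Create a maximally entangled state of rank $k$ with $\log k$ CNOTs. The encoder applies the isometry $\sum_i(k\sigma_i^\top)^{1/2}\otimes|i\rangle$ to its half. Two CNOTs copy the label $i$ to the readout, the readout applies $U_i$, and two more CNOTs erase the copy. The joint state is now a purification of $\operatorname{Tr}_2\varrho$.

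Any purification of $\varrho$ also purifies $\operatorname{Tr}_2\varrho$. An encoder unitary therefore produces a purification of $\varrho$ in which the encoder holds the factor $\mathbb C^m$. Move this factor into blank readout qubits, using two CNOTs per qubit. □

**Lemma 4** (Random states are balanced)**.** *There is a dyadic constant $\kappa\ge4$ such that a Haar-random pure state on $\mathbb C^k\otimes\mathbb C^{\kappa k}$ is unbalanced with probability less than $8^{-k}$.*

*Proof.* Its marginal is $GG^\dagger/\operatorname{Tr}GG^\dagger$ for a standard complex Gaussian $k\times\kappa k$ matrix $G$. For unit $u$, $\|G^\dagger u\|^2$ is a sum of $\kappa k$ independent mean-one exponentials. A Chernoff bound and the net give $\|GG^\dagger/(\kappa k)-I\|\le10^{-4}$ except with probability $2\cdot81^ke^{-c\kappa k}$. This event implies balance. Take $\kappa$ large. □

## B RESOLVING-CAPACITY PROOFS

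We use two published estimates.

- **Dual Sudakov inequality** (Pajor and Tomczak-Jaegermann, 1986). For any norm $\|\cdot\|_*$ on a Euclidean space, the Euclidean unit ball is covered by at most $\exp(C(\mathbb E\|g\|_*/t)^2)$ balls of $\|\cdot\|_*$-radius $t$. Here $g$ is standard Gaussian.
- **Latała's inequality** (Latała, 2005). A real matrix $G$ with independent centered Gaussian entries of variances $v_{ij}$ satisfies
$$\mathbb E\|G\|\le C\Big[\max_i\Big(\sum_jv_{ij}\Big)^{1/2}+\max_j\Big(\sum_iv_{ij}\Big)^{1/2}+\Big(\sum_{ij}v_{ij}^2\Big)^{1/4}\Big].$$

We apply the second to real and imaginary parts separately.

**Lemma 5** (Covering dominated states)**.** *If $W\succeq0$ and $\operatorname{Tr}W\le L$, then the states $\rho\preceq W$ are covered by at most $\exp(CL/t^2)$ operator-norm balls of radius $t$.*

*Proof.* Work in an eigenbasis of $W$ on its support, with eigenvalues $w_i$. From $\rho\preceq W$ we get $\rho^{1/2}W^{-1}\rho^{1/2}\preceq I$. Hence $\sum_{ij}|\rho_{ij}|^2/w_i=\operatorname{Tr}[\rho W^{-1}\rho]\le1$. By symmetry, $\rho$ lies in the ellipsoid of complex matrices
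$$\sum_{ij}\frac{|\rho_{ij}|^2}{v_{ij}}\le1,\qquad v_{ij}=2\min\{w_i,w_j\}.$$
The associated Gaussian matrix has independent real and imaginary parts of variances $v_{ij}$. Every row and column sum of $v$ is at most $2L$, and $\sum v_{ij}^2\le4\sum w_iw_j\le4L^2$. Its expected norm is therefore at most $C\sqrt L$. Apply dual Sudakov. □

*Proof of Theorem 1.* We first prove the upper bound. Fix a dyadic $k\le2^b$. A standard $k\times k$ Gaussian matrix has expected norm $O(\sqrt k)$. By dual Sudakov, the Hilbert–Schmidt unit ball thus contains an operator-norm $k^{-1/2}$-net of size $e^{Ck^2}$. If $X$ is a net point within this distance of $\sigma(x)^{1/2}$, then
$$\sigma(x)\preceq2XX^\dagger+2I/k.$$
The right side has trace at most $4$. By Lemma 1, every readout is dominated by one of $e^{Ck^2}$ fixed operators of trace at most $4\cdot2^b/k$.

Apply Lemma 5 to each with $t=\delta/3$. Since $|K(x,z)-K(x',z)|\le\|\rho(x)-\rho(x')\|$, resolved inputs cannot share a ball. Thus
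$$H_b(\delta)\le C\Big(k^2+\frac{2^b}{k\delta^2}\Big).$$
Take the largest dyadic $k\le(2^b/\delta^2)^{1/3}$. It is at most $2^b$ because $\delta\ge2^{-b}$.

For the lower bound we may assume that $b$ is large, since one CNOT already gives $H_b(\delta)\ge1$. Put $a=2^b/(16\kappa^2)$. Let $r$ be the largest dyadic number at most $\min\{1/(8\delta),a\}$, and let $k$ be the largest dyadic number at most $(ar^2)^{1/3}$. Then $r=\Theta(1/\delta)$ and $k\ge\max\{r,k_0\}$. With $m=\kappa k/r$, we have $16km^2\le2^b$, so Lemma 3 applies within width $b$.

Draw a Haar-random pure state on $\mathbb C^k\otimes\mathbb C^m\otimes\mathbb C^r$, a space of dimension $N=\kappa k^2$, and trace out the last factor. The resulting state $\varrho$ has rank at most $r$. By Lemma 4, it is balanced with probability at least $1/2$.

For a fixed projector $\Pi$ of rank at most $r$, the projector $\Pi\otimes I_r$ has rank at most $N/4$. Let $G_1,G_2$ be independent sums of $N/4$ and $3N/4$ independent mean-one exponentials. Then
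$$\Pr[\operatorname{Tr}\Pi\varrho>1/2]\le\Pr[G_1>G_2]\le\mathbb Ee^{(G_1-G_2)/2}=(16/27)^{N/4}.$$
We can therefore greedily choose at least $\frac12(27/16)^{N/4}$ balanced states $\varrho_i$ of rank at most $r$ whose support projectors satisfy $\operatorname{Tr}\Pi_i\varrho_j\le1/2$ for $i<j$. Prepare them by Lemma 3. Cauchy–Schwarz against $\Pi_i$ gives
$$(K_{ii}-K_{ji})+(K_{jj}-K_{ij})=\|\varrho_i-\varrho_j\|_2^2\ge\frac1{4r}\ge2\delta.$$
Every pair is $\delta$-resolved, and $N=\Theta((2^b/\delta^2)^{2/3})$. □

*Proof of Corollary 1.* A Haar-random state has squared overlap above $1/4$ with a fixed state with probability $(3/4)^{d-1}$. Greedy selection gives at least $(4/3)^{d-1}$ states with pairwise squared overlaps at most $1/4$. On these, $K_{ii}\ge3/4$ and $K_{ij}\le1/2$ for $i\ne j$. Theorem 1 at $\delta=1/8$, after padding the width to at least $3$, gives $d\le C2^{2b/3}$. □

## C FEATURE-MAP TRANSFER PROOFS

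Let $\Phi$ be a channel from $\mathbb C^k$ to $\mathbb C^d$, and let $\eta>0$. Let $P$ project onto the eigenspaces of $\Phi(I)$ with eigenvalue above $\eta$. Put $Q=I-P$ and $\Psi=Q\Phi(\cdot)Q$. Since $\operatorname{Tr}\Phi(I)=k$,
$$\operatorname{rank}P\le k/\eta,\qquad\Psi(I)\preceq\eta I. \tag{5}$$

**Lemma 6** (Moments through a short prefix)**.** *If $\psi$ is Haar-random, or has independent uniform coordinates $\pm d^{-1/2}$, then the adjoint map satisfies*
$$\big(\mathbb E\|\Psi^*(\psi)\|^k\big)^{1/k}\le C(1+k\eta)/d.$$

*Proof.* Let $g$ be standard complex Gaussian in $\mathbb C^d$, and fix a unit $u\in\mathbb C^k$. The eigenvalues $\mu_i$ of $\Psi(uu^\dagger)$ lie in $[0,\eta]$ and sum to at most $1$. For $q=\langle u|\Psi^*(gg^\dagger)|u\rangle$, this gives
$$\mathbb Ee^{q/(2\eta)}=\prod_i\Big(1-\frac{\mu_i}{2\eta}\Big)^{-1}\le e^{1/\eta}.$$
Hence $\Pr[q>2+2\eta t]\le e^{-t}$. A union bound over the net yields
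$$\Pr\big[\|\Psi^*(gg^\dagger)\|>4+4\eta(k\ln81+t)\big]\le e^{-t}.$$
The $L^k$ norm of $\|\Psi^*(gg^\dagger)\|$ is therefore at most $C(1+k\eta)$.

For the Haar case, write $g=\|g\|\,|\psi\rangle$ with independent factors and use $\mathbb E\|g\|^{2k}\ge d^k$. For signs, let $s_a=\operatorname{sign}\operatorname{Re}g_a$, so that $\mathbb E[g\mid s]=s/\sqrt\pi$. Apply Jensen's inequality to the convex function $g\mapsto\|\Psi^*(gg^\dagger)\|^k$. □

*Proof of Theorem 2.* For (a), put $k=\max\{k_0,2^{\lceil n/2\rceil}\}$ and draw a Haar-random isometry $V:\mathbb C^d\to\mathbb C^k\otimes\mathbb C^{\kappa k}$. Fix an eigenbasis for each $\varrho_x$. Together these contain at most $2^{k+1}k^2\le8^k$ vectors. By Lemma 4, some $V$ makes all their images balanced. By convexity, every $V\varrho_xV^\dagger$ is then balanced. Lemma 3 prepares these states with $3\log k+O(1)$ crossings, and the readout undoes $V$.

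For (b), assume $2^{2b/3}\le d$, since otherwise the claim is trivial. Apply Lemma 1 with the largest dyadic $k\le2^{b/3}$, and take $\eta=1/k$ in (5). The inequality $\rho\preceq2P\rho P+2Q\rho Q$ gives, for every unit $\psi$ and every input $x$,
$$\langle\psi|\rho(x)|\psi\rangle\le2\langle\psi|P|\psi\rangle+2\frac{2^b}{k}\|\Psi^*(\psi)\|. \tag{6}$$
Set $\psi=\psi_x$. The signs in (1) are $2n$-wise independent, so the first term has mean at most $2k^2/d$.

Let $p=\min\{k,n\}$, so that $k^{1/p}\le2$. The quantity $\operatorname{Tr}[\Psi^*(\psi_x)^p]$ has degree at most $2n$ in the signs, and thus has the same mean as for independent signs. Since $p\le k$, Lemma 6 gives
$$\mathbb E\|\Psi^*(\psi_x)\|\le\big(\mathbb E\operatorname{Tr}[\Psi^*(\psi_x)^p]\big)^{1/p}\le k^{1/p}\,C/d.$$
The mean of (6) is at most $C(k^2+2^b/k)/d\le C2^{2b/3}/d$. □

## D COPY–CROSSING PROOFS

Write $|\Omega\rangle=\sum_a|aa\rangle$, with the dimension given by context, and let $\Omega_{0i}$ denote $|\Omega\rangle\langle\Omega|$ on factors $0$ and $i$.

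### D.1 Upper Bound on Fidelity

The following is a form of the singlet monogamy bound (Kay et al., 2009).

**Lemma 7** (Monogamy)**.** *If $J\succeq0$ acts on $\mathbb C^k\otimes\mathbb C^d$ and $\operatorname{Tr}_1J\preceq\eta I$, then $\|\sum_{i=1}^tJ_{0i}\|\le\eta(k+t-1)$.*

*Proof.* First let $J=\Omega$ in dimension $k$. Write $\Omega_{0i}=W_iW_i^\dagger$, where $W_i$ inserts $|\Omega\rangle$. The Gram blocks satisfy $W_i^\dagger W_i=kI$ and $\|W_i^\dagger W_j\|=1$ for $i\ne j$. This gives the bound $k+t-1$.

In general, $J=\eta(\mathrm{id}\otimes\Lambda)(\Omega)$ for a completely positive $\Lambda$ with $\Lambda(I)\preceq I$. Adding the map $X\mapsto(\operatorname{Tr}X)(I-\Lambda(I))/k$ only increases $J$ and makes $\Lambda$ unital. Then $\sum_iJ_{0i}=\eta(\mathrm{id}\otimes\Lambda^{\otimes t})(\sum_i\Omega_{0i})$, and the first case applies. □

*Proof of the fidelity upper bound in Theorem 3.* For $T>d$, average (6) over Haar-random $\psi$ using Lemma 6. This gives $F\le C2^{2b/3}/d$, which suffices. Now assume $T\le d$.

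We first express the fidelity through a positive operator. Let $\Pi_T$ be the projector onto the symmetric subspace of $T$ copies, and let $D_T$ be its rank. Maximally entangle this subspace with its copy in a reference $R=R_1\cdots R_T$. Applying the interface gives a state $\omega$ on the readout, labelled $0$, and $R$. The average fidelity is $D_T\operatorname{Tr}[\omega\,\mathbb E(\psi\otimes\bar\psi^{\otimes T})]$. Partially transposing the identity
$$\mathbb E\psi^{\otimes(T+1)}=\frac{(I\otimes\Pi_T)(I+\sum_i\mathrm{SWAP}_{0i})(I\otimes\Pi_T)}{(d+T)D_T}$$
shows that this fidelity equals
$$\frac{1+\Gamma}{d+T},\qquad\Gamma=\operatorname{Tr}\Big[\omega\sum_i\Omega_{0i}\Big]. \tag{7}$$

By Lemma 1, $\omega\preceq(2^b/k)(\Phi\otimes\mathrm{id})(\xi)$ for a state $\xi$ on $\mathbb C^k\otimes R$ with $\xi_R=\mathbb E\bar\psi^{\otimes T}$. Each $R_i$ is maximally mixed, so $k=1$ gives
$$\Gamma\le\nu2^b. \tag{8}$$

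For general $k$, use (5) and $\Omega\preceq2\Omega^P+2\Omega^Q$, where the superscripts denote compression on factor $0$. The operator $\Omega^P$ is supported on $P\otimes\bar P$. Apply Lemma 7 on each joint eigenspace of the reference projectors $\bar P_i$ to obtain
$$\sum_i\Omega^P_{0i}\preceq(\operatorname{rank}P)I+\sum_i\bar P_i.$$
The expectation of the right side is $(1+\nu)\operatorname{rank}P\le2k/\eta$. Consequently,
$$\Gamma\le\frac{4k}\eta+2\frac{2^b}k\operatorname{Tr}[\xi Y],\qquad Y=\sum_iJ_{0i},\quad J=(\Psi^*\otimes\mathrm{id})(\Omega). \tag{9}$$
Here $\operatorname{Tr}_1J=\Psi(I)^\top\preceq\eta I$ and $\langle\bar\psi|J|\bar\psi\rangle=\Psi^*(\psi)$.

It remains to bound $\operatorname{Tr}[\xi Y]$. Jensen's inequality and (2) give
$$(\operatorname{Tr}\xi Y)^k\le\operatorname{Tr}[\xi Y^k]\le k\,\mathbb E\operatorname{Tr}[(I\otimes\bar\psi^{\otimes T})Y^k]. \tag{10}$$
Fix $\psi$ and split each $R_i$ into the line through $\bar\psi$ and its complement. Let $\Pi$ project onto the blocks in which at most $k$ factors lie in the complement. Each term of $Y$ touches one reference factor. Hence the first $k$ powers of $Y$ map $\mathbb C^k\otimes|\bar\psi\rangle^{\otimes T}$ into the range of $\Pi$, and the last trace in (10) is at most $k\|\Pi Y\Pi\|^k$.

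Let $J'$ be the compression of $J$ to $\mathbb C^k\otimes\bar\psi^\perp$. Then $J\preceq2\Psi^*(\psi)\otimes\bar\psi+2J'$. The sum $\sum_iJ'_{0i}$ preserves the blocks and has at most $k$ nonzero terms on each block of $\Pi$. Lemma 7 therefore gives
$$\|\Pi Y\Pi\|\le2T\|\Psi^*(\psi)\|+4k\eta.$$
Take $k$th roots in (10). Since $k^{2/k}\le3$ and $\nu\le1$, Minkowski's inequality and Lemma 6 yield $\operatorname{Tr}[\xi Y]\le C(\nu+k\eta)$.

With $\eta=\nu/k$, (9) becomes
$$\Gamma\le C\big(k^2/\nu+\nu2^b/k\big).$$
If $\nu^22^b\ge1$, the largest dyadic $k\le(\nu^22^b)^{1/3}$ gives $\Gamma\le C(\nu4^b)^{1/3}$. Otherwise (8) already implies this. Together with (7), (8), and $F\le1$, this proves the bound. □

### D.2 Matching Construction

**Lemma 8** (Copies as ports)**.** *For dyadic $k\le d$, width $\log(d^2/k)$ suffices for average fidelity at least $(1+k^2/T+k^2/d)^{-1}$.*

*Proof.* Split copy $i$ into factors $E_iM_i$ of dimensions $k$ and $m=d/k$. Use $\log k$ CNOTs to maximally entangle an encoder register $E_0$ with a readout register $E'$. Call the resulting total state $\chi$.

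Put $\Sigma=\sum_i\Omega_{0i}$ on $E_0\cdots E_T$. The encoder performs the port-based teleportation measurement with Kraus operators $\langle\Omega|_{0i}\Sigma^{-1/2}$, completed arbitrarily on $\ker\Sigma$. On outcome $i$, it swaps $M_i$ into a fixed register, which is moved to the readout with $2\log m$ CNOTs. A unitary dilation implements these steps with fixed gates.

The fidelity is at least $\sum_i|a_i|^2$. Here $a_i$ is the amplitude for outcome $i$, with $E'M_i$ in state $\psi$ and the other copies unchanged. The teleportation identity
$$\Omega_{0i}|\Omega\rangle_{E_0E'}|\psi\rangle_{E_iM_i}=|\Omega\rangle_{E_0E_i}|\psi\rangle_{E'M_i}$$
gives $a_i=\sqrt k\langle\Omega_{0i}\Sigma^{-1/2}\rangle$, with expectations taken in $\chi$. By Cauchy–Schwarz and Hölder,
$$\sum_i|a_i|^2\ge\frac kT\langle\Sigma^{1/2}\rangle^2\ge\frac kT\frac{\langle\Sigma\rangle^3}{\langle\Sigma^2\rangle}.$$
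For $\tau=\operatorname{Tr}_M\psi$, direct contraction gives
$$\langle\Sigma\rangle=T/k,\qquad\langle\Sigma^2\rangle=T+T(T-1)\operatorname{Tr}[\tau^2]/k.$$
The fidelity is thus at least $(k^2/T+k\operatorname{Tr}\tau^2)^{-1}$. Finally, use $\mathbb E\operatorname{Tr}\tau^2=(k+m)/(d+1)$ and Jensen's inequality. □

*Completion of the proof of Theorem 3.* Take dyadic $k\le d'\le d$ with $k^2\le4d'$. Test each copy for membership in a fixed $d'$-dimensional subspace, and apply Lemma 8 to the $t$ copies that pass.

Let $w$ be the squared norm of the projection of $\psi$. The normalized projection is Haar-random and independent of $w$. Given $w$, the count $t$ is binomial with mean $\mu=Tw$. The conditional fidelity is therefore at least
$$\frac w5\,\mathbb E\frac t{t+k^2}\ge\frac w5\,\frac{(\mathbb Et)^2}{\mathbb E[t(t+k^2)]}\ge\frac w5\,\frac\mu{\mu+1+k^2}.$$
Since $\mathbb Ew=d'/d$ and $\mathbb Ew^2\le2(d'/d)^2$, Paley–Zygmund gives $\Pr[w\ge d'/(2d)]\ge1/8$. Thus, whenever $d'^2/k\le2^b$,
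$$F\ge c\,\frac{d'}d\min\{1,\nu d'/k^2\}. \tag{11}$$

Let $h=\min\{\nu2^b,(\nu4^b)^{1/3},d\}$. If $h<16$, a constant readout gives $F\ge1/d$, which suffices. For $h\ge16$ there are two cases.

- If $\nu^22^b\le1$, take $k=1$ and $d'=2^{\lfloor b/2\rfloor}\le1/\nu\le d$. Then (11) gives $F\ge c\nu2^b/d$.
- Otherwise $\nu h\ge1$. Take dyadic $d'\in(h/4,h/2]$ and $k\in(\sqrt{\nu h}/2,\sqrt{\nu h}]$. These satisfy $k\le d'$, $k^2\le4\nu d'$, and $d'^2/k\le h^{3/2}/\sqrt\nu\le2^b$. Then (11) gives $F\ge ch/d$.

Finally, fix $f\in(0,1)$. If $F\ge f$, the upper bound forces either $d=O_f(1)$ or $\nu4^b=\Omega_f(d^3)$. In both cases, $b\ge2n-\frac12\log\min\{T,d\}-O_f(1)$. Conversely, apply Lemma 8 with the largest dyadic $k$ satisfying $k^2\le(1-f)\min\{T,d\}/2$. If there is no such $k$, then $\min\{T,d\}=O_f(1)$, and moving one copy with $2n$ CNOTs suffices. □

*Proof of Corollary 2.* Expanding a two-qubit crossing in the four Pauli operators on its readout qubit shows that it multiplies the support dimension in Lemma 1 by at most $4$. It leaves the joint marginal of the other readout qubits and the reference unchanged. By (2), its output is therefore dominated by $4$ times the state obtained by completely depolarizing that qubit. Lemma 1 thus holds with $4^b$ in place of $2^b$, for $k$ a power of $4$. This restriction on $k$ changes only constants.

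In the constructions, one SWAP moves a qubit. One SWAP also creates two ebits, by exchanging halves of two local Bell pairs. The cost $\log(km^2)$ therefore becomes $\lceil\frac12\log(km^2)\rceil$, and the four correction gates are unchanged. □
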